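# Discrete Lot–Sizing and the Worst–Case Strength of Mixing Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller and Wolsey reformulate multi–item discrete lot–sizing with variable initial stocks by convexifying a mixing set for each item. We study the worst–case ratio between the optimal value and the resulting linear programming bound, for $n\ge2$ items, $T$ periods and nonnegative costs. Without backlogging and with Wagner–Whitin costs, this ratio lies between $(n+1)/2$ and $n/2+2$ as a function of $n$, and is $\ln T\pm O(\ln\ln T)$ as a function of $T$. It is exactly $n/2$ if only initial stocks are charged, and $\Theta(T)$ if set-up costs are arbitrary. With backlogging and arbitrary set-up costs, if each backlogging cost is between one and $\beta$ times the holding cost, the ratio is $\Theta(\beta^{1/3})$, with an upper bound independent of $n$ and $T$.

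## 1 Introduction

This article starts from an observation of Miller and Wolsey [2001, 2003] on discrete lot–sizing, in which a machine makes at most one batch of one item per period. In the absence of initial stock variables they obtain the convex hull of the solutions. When initial stock can be bought in, they convexify each item separately by means of a mixing set. This does not give the convex hull, but they expect it to be a good approximation, and it leaves no gap on their test instances without side constraints. We ask how good it is in the worst case.

In Section 2 we formulate the problem and the relaxation. Table 1 gives our answers. In each row the worst case is taken over all instances in which the displayed parameter is fixed. All costs are nonnegative, and $n\ge 2$.

| Backlogging | Costs | Worst–case ratio |
|---|---|---|
| no | initial stocks only | exactly $n/2$ |
| no | Wagner–Whitin | between $(n+1)/2$ and $n/2+2$ |
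| no | Wagner–Whitin | $\ln T\pm O(\ln\ln T)$ |
| no | arbitrary | $\Theta(T)$ |
| yes | $h^i_t\le b^i_t\le\beta h^i_t$, arbitrary set-up costs | $\Theta(\beta^{1/3})$ |

Table 1: Optimal value divided by the linear programming bound

In Section 3 we prove rounding results for two simple mixed integer sets. The convex hull of the mixing set is due to Pochet and Wolsey [1994] and Günlük and Pochet [2001], and that of the continuous mixing set to Miller and Wolsey [2001] and Van Vyve [2005]. Larger sets with a dual network structure are treated by Conforti et al. [2009] and Zambelli [2026], but the machine constraint destroys this structure. Our Lemma 1 is a known consequence of discrete convexity, see Murota [2003] and Yu and Küçükyavuz [2025]. The new step is to fix the fractional part of the initial stock so that the stock in every period is controlled at once.

In Section 4 we apply these results to obtain the upper bounds. We are not aware of earlier bounds for this relaxation. Bitran and Matsuo [1986] bound the error of an item decomposition for a different model, in which several items share a period. The use of random thresholds with a constant sum comes from the theorem of Lovász [1975] that the covering number of an $n$-partite hypergraph is at most $n/2$ times its fractional covering number. Scheduling batches within windows around a fractional plan is in the spirit of Tijdeman [1980].

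In Section 5 we give the lower bounds, which hold even if the exact convex hull of each item is used. The construction for $n/2$ follows the idea of Aharoni et al. [1996], who showed that Lovász's bound is sharp. We also show that without backlogging it is NP–hard to approximate the problem within $(1-\epsilon)\ln T$. Its complexity was left open by Miller and Wolsey.

## 2 Motivation

There are $n\ge2$ items and $T$ periods, and each item is measured in batches. The demands $d^i_t$ and the holding, backlogging and set-up costs $h^i_t,b^i_t,q^i_t$ are nonnegative rationals. Write $D^i_t=\sum_{u=1}^t d^i_u$ and $z^i_t=\sum_{u=1}^t y^i_u$, so that $D^i_0=z^i_0=0$. Problem $DLSBI$ is

$$\min\ \sum_{i}\Big(\sum_{t=0}^T h^i_ts^i_t+\sum_{t=1}^T b^i_tr^i_t+\sum_{t=1}^Tq^i_ty^i_t\Big)\tag{1}$$
$$s^i_t-r^i_t=s^i_0+z^i_t-D^i_t\quad\text{for all } i \text{ and } t\ge1\tag{2}$$
$$\sum_i y^i_t\le1\quad\text{for all } t\ge1\tag{3}$$
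$$s,r\ge0,\qquad y^i_t\in\{0,1\}.\tag{4}$$

Problem $DLSI$ is obtained by setting $r=0$. We call a feasible solution a *plan* and denote the optimal value by $v_{IP}$. We write $\{a\}=a-\lfloor a\rfloor$ and $a^+=\max\{a,0\}$.

### 2.1 The Relaxation

Consider the continuous mixing set

$$Y^i=\{(s_0,r,z)\in\mathbb R_+\times\mathbb R^T_+\times\mathbb Z^T: s_0+r_t+z_t\ge D^i_t\text{ for } t=1,\dots,T\},$$

whose face $r=0$ is the mixing set. The Miller–Wolsey relaxation replaces $y^i_t\in\{0,1\}$ by $y^i_t\ge0$, and requires $(s^i_0,r^i,z^i)\in\operatorname{conv}(Y^i)$ for each $i$. It is a linear program of polynomial size, whose value we denote by $v_{LP}$.

Let $v_L$ be the value obtained by intersecting (3) with the convex hulls of the single–item plans. Then $v_{LP}\le v_L\le v_{IP}$. Our upper bounds compare $v_{IP}$ with $v_{LP}$, and our lower bounds compare it with $v_L$.

Put $q^i_0=q^i_{T+1}=0$. An instance of $DLSI$ has *Wagner–Whitin costs* if

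$$\tilde h^i_t=h^i_t+q^i_t-q^i_{t+1}\ge0\quad\text{for all } i\text{ and } t=0,\dots,T.$$

This holds, for example, if there are no set-up costs, or if $h^i_0\ge q^i_1\ge\dots\ge q^i_T$ for all $i$.

**Observation 1.** In $DLSI$ we have $y^i_t=s^i_t-s^i_{t-1}+d^i_t$, so the objective equals $\sum_{i,t}\tilde h^i_ts^i_t+\sum_{i,t}q^i_td^i_t$. Suppose that the costs are Wagner–Whitin, that $\rho\ge1$, and that each expected stock of some random plan is at most $\rho$ times the corresponding stock in an optimal solution of the relaxation. Then $v_{IP}\le\rho\,v_{LP}$.

### 2.2 Viewing Plans as Flows

Let

$$F=\Big\{k\in\mathbb R^{n\times(T+1)}: k^i_t\ge k^i_{t-1},\ \sum_i(k^i_t-k^i_{t-1})\le1\text{ for all } i\text{ and } t\ge1\Big\}.$$

An integer point $K\in F$ and reals $\varphi^i\ge-K^i_0$ define a plan with $y^i_t=K^i_t-K^i_{t-1}$ and net stocks $\varphi^i+K^i_t-D^i_t$.

**Observation 2.** Regard $k^i_t$ as the flow on an arc from node $(i,t)$ to node $(i,t+1)$, and let a source of capacity one feed the nodes $(i,t)$ in each period $t\ge1$. This shows that $F$ remains integral when integer bounds on $k$ are added. Hence every $k\in F$ is the mean of a random integer point $K\in F$ with $\lfloor k\rfloor\le K\le\lceil k\rceil$. We call $K$ a *rounding* of $k$.

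## 3 Rounding in Simple Mixed Integer Sets

In this section there is one item, and we drop the superscript.

### 3.1 The Mixing Set

Let $(s_0,0,z)\in\operatorname{conv}(Y)$, and let $s_t=s_0+z_t-D_t$. For real $\theta$ and $x$ define

$$Q(\theta)=\max_{0\le t\le T}\big(D_t+\lfloor\theta-z_t\rfloor\big),\qquad L(x)=\int_x^{x+1}\big(Q(\theta)-Q(x)\big)\,d\theta .$$

**Observation 3.** $Q$ is a nondecreasing step function with $Q(\theta+1)=Q(\theta)+1$ and $Q(z_t)\ge D_t$. If $K_t$ is an integer with $K_t\ge z_t-\theta$, then $Q(\theta)+K_t\ge D_t$. Also $L(x)=x+\int_0^1Q-Q(x)$, so $L$ has period one and mean $1/2$.

**Lemma 1** *We have $s_0\ge\int_0^1Q$, and $s_t\ge L(z_t)+Q(z_t)-D_t$ for $t=0,\dots,T$.*

**Proof.** Write $(s_0,z)$ as the mean of a random point $(S,Z)$ of the mixing set, with $Z_0=0$. For every real $\phi$ and every $t$ we have $\lceil S-\phi\rceil\ge\lceil D_t-\phi\rceil-Z_t$. Take expectations, and use the identities $a=\int_0^1\lceil a-\phi\rceil d\phi=\int_0^1\lfloor a+\theta\rfloor d\theta$. This gives

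$$s_0\ge\int_0^1\max_t\big(\lceil D_t-\phi\rceil-z_t\big)d\phi=\int_0^1\!\!\int_0^1\max_t\big(\lceil D_t-\phi\rceil+\lfloor\theta-z_t\rfloor\big)d\phi\,d\theta=\int_0^1Q.$$

Adding $z_t-D_t$ gives the second claim. □

The next lemma selects a point that is good for all periods simultaneously.

**Lemma 2** *There is a real $\omega$ such that $\int_\omega^x(Q(x)-Q(\theta))\,d\theta\le(x-\omega)/2$ for all $x\in[\omega,\omega+1)$.*

**Proof.** Let $\omega$ maximize the continuous periodic function $x\mapsto\int_0^x(L-\frac12)$. Put $a=x-\omega$, $A=\int_\omega^xQ$ and $B=\int_\omega^{\omega+1}Q$. By the choice of $\omega$,

$$aB+a^2/2-A=\int_\omega^xL\le a/2 .$$

As $Q$ is nondecreasing, $B\ge A+(1-a)Q(x)$. Substituting gives $(1-a)(aQ(x)-A)\le a(1-a)/2$, and we divide by $1-a$. □

The function maximized here is convex between the jumps of $Q$, so $\omega$ can be found among $z_0,\dots,z_T$.

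Given a parameter $\alpha\ge3$, set

$$\gamma=1/\alpha,\qquad\delta=2/\alpha,\qquad\psi(a)=\lfloor a\rfloor+\min\{1,\{a\}/\delta\}.$$

Thus $\gamma+\delta\le1$. The function $\psi$ is the mixed integer rounding function, which is nondecreasing and subadditive (Nemhauser and Wolsey [1988]).

**Proposition 3** *If $u$ is uniform on $[0,\gamma]$, then for $t=0,\dots,T$,*

$$\mathbb E\,Q(\omega+1-u)+\psi(z_t-\omega)-D_t\le\alpha s_t .$$

**Proof.** By Lemma 1 and $Q(z_t)\ge D_t$, it suffices to show for every $x$ that

$$\mathbb E\,Q(\omega+1-u)-Q(x)+\psi(x-\omega)\le\alpha L(x).\tag{5}$$

Both sides have period one, so let $a=x-\omega\in[0,1)$. By Lemma 2,

$$L(x)=\int_x^{\omega+1}(Q-Q(x))+\int_\omega^x(1+Q-Q(x))\ge\int_x^{\omega+1}(Q-Q(x))+\frac a2 .$$

The function $Q-Q(x)$ is nonpositive to the left of $x$ and nonnegative to its right. Therefore

$$\mathbb E\,Q(\omega+1-u)-Q(x)=\alpha\int_{\omega+1-\gamma}^{\omega+1}(Q-Q(x))\le\alpha\int_x^{\omega+1}(Q-Q(x)).$$

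Finally $\psi(a)\le\alpha a/2$, and (5) follows. □

### 3.2 The Continuous Mixing Set

Now let $(s_0,r,z)\in\operatorname{conv}(Y)$ with $0=z_0\le z_1\le\dots\le z_T$. Put $r_0=0$ and $s_t=s_0+z_t+r_t-D_t$. For $b\ge1$ write $\kappa(v)=v^++b(-v)^+$.

**Proposition 4** *For each $\beta\ge1$ there are reals $\varphi,k_0,\dots,k_T$ with $\varphi+\lfloor k_0\rfloor\ge0$ and $0\le k_t-k_{t-1}\le z_t-z_{t-1}$ that have the following property. If $0\le t\le T$, $1\le b\le\beta$, and $K_t\in\{\lfloor k_t\rfloor,\lceil k_t\rceil\}$ is random with mean $k_t$, then*

$$\mathbb E\,\kappa(\varphi+K_t-D_t)\le(4+4\beta^{1/3})(s_t+br_t).$$

**Proof.** Write $(s_0,r,z)$ as the mean of a finitely supported random point $(S,R,Z)$ of $Y$, with $Z_0=0$, and let $W_t=S+Z_t$. Then $r_t\ge\mathbb E(D_t-W_t)^+$, and hence $s_t\ge\mathbb E(W_t-D_t)^+$. So it suffices to compare with

$$\Gamma=\mathbb E\,\kappa(W_t-D_t)\le s_t+br_t .$$

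Let $\bar\kappa$ be the piecewise linear interpolation of $j\mapsto\kappa(\varphi+j-D_t)$ between the integers. It is convex and nonnegative, and the quantity to be bounded is $\bar\kappa(k_t)$.

Let $\|\cdot\|$ denote the distance to the nearest integer. Choose $c\in[0,1)$ minimizing $\mathbb E\|S-c\|$, and let $\Delta$ be the minimum. Write $W_t=c+N_t+X$ with $N_t$ integer and $-\frac12\le X<\frac12$. Then $X$ does not depend on $t$, and

$$\mathbb E|X|=\Delta\le\mathbb E\|S-D_t\|\le\Gamma,\qquad\Pr(X>0)\le\tfrac12 .\tag{6}$$

The last inequality holds because otherwise a small increase of $c$ would be an improvement. The choice of $\varphi$ and $k$ depends on the size of $\Delta$.

*Case 1: $\Delta\ge\beta^{-2/3}/8$.* For $\eta\ge0$ we have $\{\eta-X\}\le\eta-X+\mathbf 1[X>\eta]$. Averaging over $\eta\in[0,\sqrt{2\Delta}]$ shows that some $\eta$ satisfies $\mathbb E\{\eta-X\}\le\Delta+\sqrt{2\Delta}$. Take $\varphi=c+\eta$ and

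$$k_t=\mathbb E\lceil W_t-\varphi\rceil=\mathbb E\lceil S-\varphi\rceil+z_t .$$

Then $\lfloor k_0\rfloor\ge\lceil-\varphi\rceil$, as required. Since $\varphi+\lceil W_t-\varphi\rceil=W_t+\{\eta-X\}$, convexity gives

$$\bar\kappa(k_t)\le\Gamma+\Delta+\sqrt{2\Delta}\le\big(2+\sqrt{2/\Delta}\big)\Gamma\le(2+4\beta^{1/3})\Gamma .$$

*Case 2: $\Delta<\beta^{-2/3}/8$.* Take $\varphi=c$ and $k_t=(\mathbb EN_t)^+=(\mathbb EN_0+z_t)^+$. As $S\ge0$, we have $N_0\ge-1$, and $N_0=-1$ implies $X>0$. So $\mathbb EN_t\ge-\frac12$ by (6). On $[-\frac12,0]$ we have $\bar\kappa\ge\bar\kappa(0)/2$, and therefore

$$\bar\kappa(k_t)\le2\bar\kappa(\mathbb EN_t)\le2\Gamma',\quad\text{where }\Gamma'=\mathbb E\,\kappa(W_t-X-D_t).$$

It remains to prove that $\Gamma'\le(2+2\beta^{1/3})\Gamma$. If $\Gamma\ge1/16$, then $\Gamma'\le\Gamma+\beta\Delta\le(1+2\beta^{1/3})\Gamma$.

Suppose that $\Gamma<1/16$. By (6), $\|D_t-c\|\le2\Gamma<1/8$. So $W_t-D_t=N+X-f$, where $N$ is a random integer and $f$ is a constant with $|f|<1/8$. We claim that

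$$\mathbb E(f-N)^+\le3\,\mathbb E(f-N-X)^+.\tag{7}$$

If $f\le0$, only $N\le-1$ contributes to the left side. Then $f-N\ge3/4$, so $f-N-X\ge(f-N)/3$. If $f>0$, then

$$(f-N)^+\le f+(-N)^+,\qquad(f-N-X)^+\ge f\,\mathbf 1[N\le0,X\le0]+\tfrac12(-N)^+.$$

Now $N\ge1$ implies $W_t-D_t\ge3/8$, so $\Pr(N\ge1)\le8\Gamma/3<1/6$. By (6), $\Pr(N\le0,X\le0)\ge1/3$, which proves (7).

Together with $\mathbb E(N-f)^+\le\mathbb E(W_t-D_t)^++\Delta$, inequality (7) gives $\Gamma'\le3\Gamma+\Delta\le4\Gamma\le(2+2\beta^{1/3})\Gamma$. □

## 4 The Discrete Lot–sizing Problem

Throughout this section $(s,r,y)$ is an optimal solution of the relaxation, with cumulative production $z$. We first record a standard fact on scheduling within windows (Horn [1974]).

**Lemma 5** *Let $l^i_t\le m^i_t$ be nondecreasing in $t$, with $l$ integer. Suppose that*

$$\sum_i(l^i_\tau-m^i_t)^+\le\tau-t\tag{8}$$

*for all $0\le t<\tau\le T$. Then there is a random integer point $K\in F$ with $K\ge l$ and $\mathbb EK\le m$.*

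**Proof.** Regard each $v\in(m^i_0,l^i_T]$ as a particle of work. It may be done in any period $p\ge1$ with $l^i_{p-1}<v\le m^i_p$, and these periods form a nonempty interval. The work whose interval lies within $\{t+1,\dots,\tau\}$ has measure $\sum_i(l^i_\tau-m^i_t)^+$. So (8) is Hall's condition for intervals of periods, and it implies the condition for all sets of periods. Hence the work can be assigned with at most one unit per period.

Let $k^i_t$ be $m^i_0$ plus the work of item $i$ assigned to periods up to $t$. Then $k\in F$ and $l\le k\le m$. Take a rounding of $k$. □

### 4.1 With Initial Stock Variables *DLSI*

Let $Q^i$ and $\omega^i$ be as in Section 3.1. Given $\alpha\ge3$ and numbers $u^i\in[0,\gamma]$, define

$$\xi^i_t=z^i_t-\omega^i,\qquad\varphi^i=Q^i(\omega^i+1-u^i),\qquad l^i_t=\lfloor\xi^i_t+u^i\rfloor,\qquad m^i_t=\psi(\xi^i_t).$$

Note that $\xi\in F$, and that $l\le m$ because $\gamma+\delta\le1$.

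**Observation 4.** By Observation 3, $\varphi^i+l^i_t\ge D^i_t$. So every integer $K\in F$ with $K\ge l$ defines a plan without backlogging. If $\mathbb EK\le m$, its expected stocks are at most

$$\sigma^i_t=\varphi^i+m^i_t-D^i_t\ge0 .$$

If $u^i$ is uniform on $[0,\gamma]$, Proposition 3 gives $\mathbb E\sigma^i_t\le\alpha s^i_t$.

We therefore need a joint distribution of the $u^i$ under which (8) holds. Let $g^i_\tau=1-\{\xi^i_\tau\}$, and define

$$G^i_\tau=\begin{cases}g^i_\tau&\text{if } u^i\ge g^i_\tau,\\-(1-\delta-g^i_\tau)^+&\text{otherwise,}\end{cases}\qquad I(t,\tau)=\{i:m^i_t<\lfloor\xi^i_\tau\rfloor+1\}.$$

**Lemma 6** *If $\sum_{i\in I(t,\tau)}G^i_\tau\le1-\delta$, then (8) holds for the pair $t<\tau$.*

**Proof.** Let $I=I(t,\tau)$ and $I'=\{i:l^i_\tau>m^i_t\}\subseteq I$. The difference $l^i_\tau-\xi^i_\tau$ equals $g^i_\tau$ if $u^i\ge g^i_\tau$, and $g^i_\tau-1$ otherwise. Thus

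$$l^i_\tau-\xi^i_t\le G^i_\tau+(\xi^i_\tau-\xi^i_t)\quad\text{for } i\in I'.$$

For $i\in I\setminus I'$ we have $l^i_\tau\le m^i_t<\lfloor\xi^i_\tau\rfloor+1$. This forces $u^i<g^i_\tau$ and $\xi^i_t<\lfloor\xi^i_\tau\rfloor+\delta$. Hence $\xi^i_\tau-\xi^i_t\ge(1-\delta-g^i_\tau)^+$, that is,

$$0\le G^i_\tau+(\xi^i_\tau-\xi^i_t)\quad\text{for } i\in I\setminus I'.$$

Sum these inequalities over $I$ and use $\xi\in F$. With the integer $M=\sum_{i\in I'}l^i_\tau-(\tau-t)$, we obtain $\sum_{i\in I'}\xi^i_t\ge M-1+\delta$. As $\psi$ is subadditive and nondecreasing,

$$\sum_{i\in I'}m^i_t\ge\psi\Big(\sum_{i\in I'}\xi^i_t\Big)\ge\psi(M-1+\delta)=M .$$

This is (8). □

**Observation 5.** For $n\ge2$ there are $n$ random variables, each uniform on $[0,1]$, whose sum is always $n/2$. With $U$ uniform, use pairs $U,1-U$ and, if $n$ is odd, one triple $U,\{U+\frac12\},1-\{2U\}$.

We can now prove the main result of this subsection.

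**Theorem 7** *For $DLSI$ with Wagner–Whitin costs,*

*i) $v_{IP}\le(n/2+2)\,v_{LP}$, and*

*ii) $v_{IP}\le(\ln T+\ln\ln T+9)\,v_{LP}$ if $T\ge3$.*

**Proof.** i) Take $\alpha=n/2+2$. By Observation 5, we can choose the $u^i$ uniform on $[0,\gamma]$ with $\sum_iu^i=n\gamma/2=1-\delta$. Since $G^i_\tau\le u^i$, Lemma 6 shows that (8) always holds. The claim follows from Lemma 5 and Observations 4 and 1.

ii) Let the $u^i$ be independent and uniform on $[0,\gamma]$, with

$$e^\mu=T(1+\ln T),\qquad\alpha=2+\frac{\mu}{1-e^{-\mu}},\qquad\lambda=\frac\mu{1-\delta}.$$

Then $3\le\alpha\le3+\mu$ and $\lambda\gamma=1-e^{-\mu}$. If $g=g^i_\tau>\gamma$, then $G^i_\tau\le0$. If $g\le\gamma$, then

$$\mathbb E\,e^{\lambda G^i_\tau}=e^{\lambda g}\Big(1-\frac g\gamma+\frac g\gamma e^{-\mu}\Big)=e^{\lambda g}(1-\lambda g)\le1 .$$

Fix $\tau$. The sets $I(t,\tau)$ do not depend on $u$ and are nested as $t$ varies. Order the items so that each of these sets is an initial segment. The partial products of the variables $e^{\lambda G^i_\tau}$ form a nonnegative supermartingale starting at one. By the maximal inequality, the probability that some partial sum of the $G^i_\tau$ exceeds $1-\delta$ is at most $e^{-\lambda(1-\delta)}=e^{-\mu}$.

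Taking a union over $\tau$, Lemma 6 shows that (8) holds for all pairs with probability at least $1-Te^{-\mu}=\ln T/(1+\ln T)$. Condition on this event. As $\sigma^i_t\ge0$, its conditional mean is at most

$$(3+\mu)\Big(1+\frac1{\ln T}\Big)s^i_t\le(\ln T+\ln\ln T+9)\,s^i_t .$$

We conclude as in i). □

The proof of ii) is a randomized algorithm. One solves the relaxation, samples $u$ until (8) holds, and solves a minimum cost flow problem.

The additive constant in i) disappears when only initial stocks are charged.

**Theorem 8** *For $DLSI$ with $q=0$ and $h^i_t=0$ for all $t\ge1$, we have $v_{IP}\le(n/2)\,v_{LP}$.*

**Proof.** Choose the $u^i$ uniform on $[0,2/n]$ with sum one. Almost surely $0<u^i\le1$. This time put $l^i_t=\lceil z^i_t-1+u^i\rceil\ge0$. Then $l^i_0=0$ and $\sum_il^i_t<t+1$.

Lemma 5, with $m^i_0=0$ and $m^i_t=T+1$ for $t\ge1$, gives an integer $K\in F$ with $K\ge l$ and $K^i_0=0$. By Observation 3 this is a plan with initial stocks $Q^i(1-u^i)$. Since $Q^i\ge0$ on $[0,1]$, Lemma 1 gives

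$$\mathbb E\,Q^i(1-u^i)\le\frac n2\int_0^1Q^i\le\frac n2\,s^i_0 .\qquad□$$

With general set-up costs, batches can no longer be moved freely between periods.

**Theorem 9** *For $DLSI$ with arbitrary nonnegative costs, $v_{IP}\le8T\,v_{LP}$.*

**Proof.** Take $\alpha=8T$, and let $K$ be a rounding of $\xi$. Put $j^i=\lfloor\xi^i_0+\frac12\rfloor$ and $\hat K^i_t=\max\{K^i_t,j^i\}$. Then $\hat K\in F$, and the increments of $\hat K$ have mean at most $y$.

If $\hat K\ge\lfloor\xi+\gamma\rfloor$ fails, there are an item $i$ and an integer $j$ with $\xi^i_0+\frac12<j\le\xi^i_T+\gamma$ such that $K^i_t<j$ at the first $t$ with $\xi^i_t\ge j-\gamma$. For given $i$ and $j$ this has probability at most $\gamma$. If item $i$ has $p\ge1$ such integers, then $z^i_T\ge p-\frac12-\gamma\ge p/4$. So there are at most $4T$ pairs $(i,j)$, and $\hat K\ge\lfloor\xi+\gamma\rfloor$ holds with probability at least $1/2$.

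Condition on this event. The expected set-up cost at most doubles. If $\lfloor\xi^i_t\rfloor\ge j^i$, then $\hat K^i_t=K^i_t$, and otherwise $\{\xi^i_t\}\ge\frac12$. In both cases the variable $\hat K^i_t-\lfloor\xi^i_t\rfloor\in\{0,1\}$ has conditional mean at most $\min\{1,2\{\xi^i_t\}\}$. Thus the conditional mean of $\hat K$ is at most $m$.

Now choose the $u^i$ uniformly on $[0,\gamma]$, independently of $K$. Then $\hat K\ge l$, and by Observation 4 the expected holding cost grows by a factor of at most $8T$. □

### 4.2 With Backlogging and Initial Stocks *DLSBI*

When backlogging and holding costs are comparable, the dependence on $n$ and $T$ vanishes.

**Theorem 10** *Suppose that $h^i_t\le b^i_t\le\beta h^i_t$ for all $i$ and all $t\ge1$, where $\beta\ge1$. Then for arbitrary nonnegative $h^i_0$ and $q^i_t$, problem $DLSBI$ satisfies $v_{IP}\le(4+4\beta^{1/3})\,v_{LP}$.*

**Proof.** Apply Proposition 4 to each item. The increments of the resulting $k$ lie between $0$ and $y$, so $k\in F$. A rounding of $k$ defines a plan, because $\varphi^i+\lfloor k^i_0\rfloor\ge0$. Its expected set-up cost is at most that of $y$.

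For $t\ge1$ with $h^i_t>0$, Proposition 4 with $b=b^i_t/h^i_t$ bounds the holding and backlogging cost. If $h^i_t=0$, this cost is zero. The case $t=0$ of the proposition bounds the cost of the initial stock. □

## 5 Worst–Case Instances

To bound $v_L$ from above, it suffices to give a random single–item plan for each item such that (3) holds in expectation.

### 5.1 Wagner–Whitin Costs

A *clause* is a set $I$ of at least two items, together with thresholds $a^i\in(0,1]$ for $i\in I$. Its *block* consists of $|I|$ consecutive periods. Each $i\in I$ has demand $a^i$ in the second last period and $1-a^i$ in the last, and the block has no other demand. Given a list of clauses, we concatenate their blocks, set $h^i_0=1$, and set all other costs to zero.

**Lemma 11** *For this instance of $DLSI$:*

*i) Initial stocks $s_0\in[0,1)^n$ extend to a plan if and only if every clause contains an item with $s^i_0\ge a^i$.*

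*ii) If finitely supported random variables $S^i\ge0$ satisfy $\sum_{i\in I}\Pr(S^i\ge a^i)\ge1$ for every clause, then $v_L\le\sum_i\mathbb ES^i$.*

**Proof.** i) At the end of a block the cumulative demands are integers whose sum is the number of elapsed periods. Since $s^i_0<1$, each item of $I$ must be made exactly once in the block. Such a schedule is feasible if and only if the item made last has $s^i_0\ge a^i$.

ii) For each block choose $p^i\le\Pr(S^i\ge a^i)$ with $\sum_{i\in I}p^i=1$. Item $i$ starts with stock $S^i$. It is made in the last period of the block with probability $p^i$, and only when $S^i\ge a^i$. Otherwise it is made in a uniformly random earlier period of the block. The expected load of every period is one. □

**Example 1**

Take three items and the three clauses of size two, with all thresholds equal to $1/4$. Two items need initial stock, so $v_{IP}=1/2$. Letting each $S^i$ be $0$ or $1/4$ with equal probability gives $v_L\le3/8$. □

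**Theorem 12** *For each $n\ge2$, the supremum of $v_{IP}/v_L$ for $DLSI$ is at least $n/2$ when only initial stocks are charged, and at least $(n+1)/2$ when $q=0$ and holding costs are allowed.*

**Proof.** Let $p\in\{n,n+1\}$, let $N\ge2n$ be an integer, and put $\epsilon=N^{-2}$. Define

$$\mathcal V=\Big\{v\in\{1,\dots,N\}^p:\sum_iv^i\le pN/2\Big\},\qquad\pi(j)=\frac2p\Big(1-\frac jN\Big).$$

Then $\sum_i\pi(v^i)\ge1$ for $v\in\mathcal V$. The coordinates are numbered $1,\dots,n$, with an extra coordinate $0$ if $p=n+1$. The clause of $v$ contains all $n$ items, with $a^i=\epsilon v^i$ if $v^i<N$, and $a^i=1$ if $v^i=N$.

Let $J^i$ be nonnegative random integers with $\Pr(J^i\ge j)=\pi(j)$ for $1\le j\le N$. Thus $\mathbb EJ^i=(N-1)/p$.

We show that every plan costs at least $\epsilon p(N/2-1)$. This number is below one, so we may assume that all $s^i_0<1$. For such a plan put $v^i=\min\{N,\lfloor s^i_0/\epsilon\rfloor+1\}$ for $i\ge1$, so that no item meets the corresponding threshold.

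*Case $p=n$.* Use the blocks of all vectors in $\mathcal V$. Lemma 11 with $S^i=\epsilon J^i$ gives $v_L\le\epsilon(N-1)$. By the same lemma, the vector $v$ of a plan is not in $\mathcal V$. So the plan costs at least $\epsilon\sum_i(v^i-1)\ge\epsilon p(N/2-1)$.

*Case $p=n+1$.* Stage $j$ consists of the blocks of the vectors in $\mathcal V$ with $v^0=j$, and is nonempty as $N\ge2n$. The horizon consists of stage $N$, then one period without demand, and then stages $1,\dots,N-1$. The period just before each of the stages $1,\dots,N-1$ is a *checkpoint*, at which every item has holding cost $\epsilon$.

For the fractional solution, item $i$ again starts with $\epsilon J^i$. If $J^0\ge1$, item 1 also makes a batch in the period without demand, and omits its batch in the last block of stage $J^0$. It is then one batch ahead at the start of every block of stages $1,\dots,J^0$. So it may come last in the block of $v$ whenever $J^0\ge v^0$ or $J^1\ge v^1$.

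Couple $J^0$ and $J^1$ antithetically, so that this event has probability $\min\{1,\pi(v^0)+\pi(v^1)\}$. The construction of Lemma 11 then satisfies (3) in expectation, and

$$v_L\le(1+N\epsilon)\,\epsilon\sum_{i=1}^n\mathbb EJ^i+\epsilon\,\mathbb EJ^0\le(1+1/N)\,\epsilon(N-1).$$

Now consider a plan. At a checkpoint, the cumulative production of each item is at least its cumulative demand, which is an integer. Let $v^0$ be the first of the stages $1,\dots,N-1$ that starts with equality for all items, and let $v^0=N$ if there is none. The checkpoints cost at least $\epsilon(v^0-1)$.

The argument of Lemma 11 i) applies to stage $v^0$, so $v\notin\mathcal V$. The plan thus costs at least $\epsilon\sum_{i=0}^n(v^i-1)\ge\epsilon p(N/2-1)$.

In both cases the resulting lower bound on $v_{IP}/v_L$ tends to $p/2$ as $N\to\infty$. □

For the dependence on $T$ we use the usual random set systems. We also use Corollary 1.5 of Dinur and Steurer [2014]: for every $\epsilon>0$, it is NP–hard to approximate set cover within $(1-\epsilon)$ times the natural logarithm of the size of the instance.

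**Theorem 13** *Consider $DLSI$ with only initial stocks charged.*

*i) For all large $T$ there are instances with $v_{IP}/v_L\ge\ln T-O(\ln\ln T)$.*

*ii) For every $\epsilon>0$ it is NP–hard to approximate the problem within $(1-\epsilon)\ln T$.*

**Proof.** Give all thresholds the value $a=1/(n+1)$. By Lemma 11, $v_{IP}/a$ is the minimum size of a set of items meeting every clause, and $v_L/a$ is at most the fractional minimum.

i) For a large integer $M$ let $n=M^6$. Draw the clauses independently and uniformly among the sets of $M^2$ items. The fractional minimum is at most $M^4$. A fixed set of $M^5$ items misses a clause with probability

$$P\ge\Big(1-\frac{M^5}{M^6-M^2}\Big)^{M^2}=e^{-M-O(1)}.$$

With $\lceil n/P\rceil$ clauses, the probability that some set of $M^5$ items meets them all is at most $2^ne^{-n}<1$. So some instance has $v_{IP}/v_L\ge M$, and it has $O(M^8e^M)$ periods. Take the largest $M$ that fits into $T$ periods, and add periods without demand at the end.

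ii) Given a set cover instance, first select the sets that are forced by an element lying in only one set. Let the remaining sets be the items, and let each uncovered element define a clause. Then $T$ is at most the size of the instance. A plan of cost $C$ yields a cover of these elements by at most $C/a$ sets, where we take all $n$ sets if $C\ge1$. □

### 5.2 General Set-up Costs

One family with two items shows that Theorems 9 and 10 have the right order.

**Theorem 14** *Let $n=2$ and $k\ge2$. There is an instance of $DLSI$ with $T=2k$ and $v_{IP}/v_L\ge k/6$. For every $\beta\ge k^3$, there is an instance of $DLSBI$ with $b^i_t=\beta h^i_t$ for all $t\ge1$ and $v_{IP}/v_L\ge k/6$.*

**Proof.** Item 1 has demand $1/k$ in odd periods and $1-1/k$ in even periods. Its holding cost is $1$ in odd periods and $k^2$ at times $0,2,\dots,2k$, and it has no set-up cost.

Item 2 has one unit of demand, in period $T$. Its set-up cost is $0$ in odd periods and $k^2$ in even periods. Its holding cost is $k^2$ at times $0$ and $T$, and zero otherwise. In $DLSBI$ we put $b^i_t=\beta h^i_t$.

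For the fractional solution, make item 2 in a uniformly random odd period. With probability $1-1/k$, item 1 starts without stock and is made in every odd period. With probability $1/k$, it starts with stock $1/k$ and is made in every even period. There is no backlog, (3) holds in expectation, and

$$v_L\le k+\frac1k\,(k+1)\,k\le3k .$$

We claim that every plan costs at least $k^2/2$. This is clear if item 2 is never made, or is made in an even period. So suppose that item 2 is made in an odd period $t$, and let $w$ be the net stock of item 1 at time $t-1$. There are three possibilities.

- If $w<1/(2k)$, item 1 has a backlog of at least $1/(2k)$ in period $t$. This is infeasible in $DLSI$, and costs at least $\beta/(2k)\ge k^2/2$ in $DLSBI$.
- If $w$ is at distance at least $1/(2k)$ from the integers, so is the net stock at each of the $k+1$ even times. Each of these then costs at least $k/2$.
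- Otherwise $w\ge1/2$, which costs at least $k^2/2$ at time $t-1$.

Hence $v_{IP}/v_L\ge k/6$. □

Taking $k=\lfloor T/2\rfloor$ and $k=\lfloor\beta^{1/3}\rfloor$ respectively completes Table 1.

## 6 Conclusions

We have determined the worst–case order of the gap left by the mixing reformulations for the cost classes of Table 1. Without backlogging, Wagner–Whitin costs make the ratio bounded for a fixed number of items and logarithmic in the horizon. With general set-up costs it is linear in the horizon, already for two items. Backlogging at a cost between one and $\beta$ times the holding cost bounds it independently of the size of the instance.

Two questions remain open. For Wagner–Whitin costs we have located the worst case only within the interval $[n/2+1/2,\ n/2+2]$. In addition, the cube root example relies on set-up costs that vary over time, and we do not know the true dependence on $\beta$ when there are no set-up costs.
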